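\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\so}{\sigma_{\mathsf{SO}}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Optimal Logarithmic Factor for\\ Quasi-Monte Carlo Beyond Hardy--Krause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal and Jiang showed how to split $n^2$ uniform samples from $[0,1)^d$ into $n$ sets of size $n$, each with mean squared integration error $\widetilde O(\so(f)^2/n^2)$, where $\so$ is the smoothed-out variation. The best published value of the hidden factor is $\log^d n$, from the analysis of Chen, Jha and Jiang. We show that the right exponent is $d-2$.
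\begin{enumerate}
\item For $d\ge3$ we compute, in time $\widetilde O(n^{2+\varepsilon})$, a partition with factor $O(\varepsilon^{-2}\log^{d-2}n\log\log n)$. For $d\le2$ the factor is constant and the time is $\widetilde O(n^2)$.
\item For $d\ge3$, the best factor achievable by any rule that selects $n$ of the $n^2$ samples is $\Theta(\log^{d-2}n)$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Given $f\in L^2([0,1)^d)$, we wish to estimate $\int f$ by the average of $f$ over a set $A$ of $n$ points. The error is $\err(A,f):=\frac1n\sum_{z\in A}f(z)-\int f$. Throughout, $d$ is fixed, $n\ge4$ is a power of two, and $\log$ has base two. Implicit constants may depend on $d$, and $\widetilde O(\cdot)$ hides powers of $\log n$.

\smallskip
\noindent\textbf{Monte Carlo and Quasi-Monte Carlo Methods.}
Independent uniform points have mean squared error $\sigma(f)^2/n$, where $\sigma(f)^2$ is the variance of $f$. Quasi-Monte Carlo (QMC) point sets bring the squared error down to $\widetilde O(1/n^2)$. However, their classical guarantee involves the Hardy--Krause variation of $f$, which can be very large, and they cannot be used when the points must come from a random sample.

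\smallskip
\noindent\textbf{QMC Beyond Hardy--Krause.}
Bansal and Jiang \cite{BJ25} overcame both problems. Their bound is in terms of the \emph{smoothed-out variation}, defined from the Fourier coefficients of $f$ by
\[
\so(f)^2:=\sum_{\mathbf k\in\mathbb Z^d\setminus\{0\}}|\widehat f_{\mathbf k}|^2\prod_{i=1}^d\max(1,|k_i|).
\]
Chen, Jha and Jiang \cite{CJJ26} reproved their theorem in the Haar basis, in the following explicit form.

\begin{theorem}[\cite{BJ25,CJJ26}]\label{thm:BJ}
In time $\widetilde O(n^2)$, one can randomly partition $n^2$ i.i.d.\ uniform samples into $n$ sets of size $n$ so that each set $A$ has $\E[\err(A,f)^2]\le O(\log^dn)\cdot\so(f)^2/n^2$ for all $f$.
\end{theorem}

Ezeunala, Jha and Jiang \cite{EJJ26} later obtained one set with the same factor $\log^dn$ from only $(1+\varepsilon)n$ samples. When the points may be placed freely, no logarithm is needed \cite{Owe97,Ull17}. This leaves the question of how many logarithms it costs to work with random samples.

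\smallskip
\noindent\textbf{Our Contribution.}
Our first result lowers the exponent in Theorem~\ref{thm:BJ} by two.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that partitions $n^2$ i.i.d.\ uniform samples from $[0,1)^d$ into $n$ sets of size $n$, such that each set $A$ satisfies
\begin{equation}\label{eq:goal}
\E[\err(A,f)^2]\le K\cdot\frac{\so(f)^2}{n^2}\qquad\text{for all }f\in L^2([0,1)^d),
\end{equation}
with the following parameters.
\begin{enumerate}
\item[(a)] For $d\ge3$ and any $\varepsilon\in[1/\log n,1/2]$: $K=O(\varepsilon^{-2}\log^{d-2}n\,\log\log n)$, in time $\widetilde O(n^{2+\varepsilon})$.
\item[(b)] For $d\le2$: $K=O(1)$, in time $\widetilde O(n^2)$.
\end{enumerate}
\end{theorem}

For example, $\varepsilon=1/\log\log n$ gives $K=\log^{d-2+o(1)}n$ in time $n^{2+o(1)}$. Part (b) is optimal: the errors of the parts average to the error of the whole sample, so $f=\cos(2\pi z_1)$ forces $K\ge1$. Our second result shows that the exponent in (a) is optimal too, even if we ask for a single set and allow unlimited time and polynomially more samples.

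\begin{theorem}\label{thm:opt}
Let $d\ge3$, $0<\varepsilon\le1$ and $n^{1+\varepsilon}\le N\le n^{d-\varepsilon}$. Among all randomized rules that select an $n$-point subset $A$ of $N$ i.i.d.\ uniform samples without looking at $f$, the best constant in \eqref{eq:goal} is $K=\Theta_{d,\varepsilon}(\log^{d-2}n)$.
\end{theorem}

Two gaps remain for $d\ge3$. Our running time is slightly larger than that of Theorem~\ref{thm:BJ}. Also, the rule that removes the factor $\log\log n$ in Theorem~\ref{thm:opt} is not efficient, and it returns one set rather than a partition.

\smallskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:overview} explains the ideas and their origins, and Section~\ref{sec:prelim} reduces \eqref{eq:goal} to a bound on Haar discrepancies. We prove Theorem~\ref{thm:main}(a) in Section~\ref{sec:alg}, Theorem~\ref{thm:opt} in Section~\ref{sec:opt}, and Theorem~\ref{thm:main}(b) in Appendix~\ref{sec:plane}.

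\section{Overview}\label{sec:overview}

\subsection{The Cost of Halving}

Write $m=\log n$. To prove \eqref{eq:goal} it suffices to make the sum over $A$ of each $\{0,\pm1\}$-valued Haar function have second moment $O(K)$. The algorithm of \cite{BJ25} halves the sample repeatedly by vector balancing. In the last halving, a single sign per point must serve all of the roughly $m^d$ Haar functions that meet that point. This is the source of the factor $m^d$. The earlier halvings do nothing to make the last one easier.

\subsection{Our Approach}

\noindent\textbf{One Sign per Digit.}
Suppose first that we may create the points ourselves. We choose their binary digits one at a time, and make each digit responsible only for the Haar functions whose value it completes. There are $O(m^{d-1})$ of these, and $O(m^{d-2})$ for each size of support. A logarithm is also saved by treating one coordinate separately in \cite{Nik17}, by a different mechanism.

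\smallskip
\noindent\textbf{Correcting Coarse Errors Later.}
We create the points in stages of rapidly decreasing size. Haar functions with large support are balanced only loosely, because the next stage can cancel their errors with a tiny bias. Then only $O(\log m)$ support sizes need tight control at any time. The bias is a linear feedback as in \cite{EJJ26}, which builds on \cite{DFGR19}. Lei \cite{Lei26} uses late arrivals to cancel coarse errors in dimension one.

\smallskip
\noindent\textbf{Returning to the Samples.}
Given the state of this process, each digit is close to a fair coin, so the next point has density at most about $n^{\varepsilon/2}$ where it typically falls. The densities of about $n^\varepsilon$ independent copies therefore average to nearly $1$. This lets us hand almost every sample to some copy while barely changing the law of the copies.

\smallskip
\noindent\textbf{The Lower Bound.}
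We reveal a small random part of $A$ and study the next point. If $K\ll m^{d-2}$, a covariance identity shows that about $m$ of its first $dm$ digits predict the others. A subset of $n^{d-\varepsilon}$ random points cannot be this predictable.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Basic Notation.}
We keep $m=\log n$ and assume that $n$ is large. An event holds \emph{with overwhelming probability} if it fails with probability $e^{-\Omega(m^2)}$. Running times count operations on real numbers.

A \emph{position} is a pair $\tau=(i,t)$ with $i\in[d]$ and $t\ge0$. We put $r_\tau(z)=1$ if the $(t+1)$st binary digit of $z_i$ is $0$, and $r_\tau(z)=-1$ otherwise, and we refer to these signs as digits. The $dm$ positions with $t<m$ are \emph{visible} and are ordered lexicographically. The visible digits determine the \emph{cell} of $z$, a dyadic cube of side $1/n$.

\smallskip
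\noindent\textbf{Haar Functions.}
A \emph{shape} is a vector $\bj\in\{-1,0,1,\dots\}^d$ other than $-\one$. Its \emph{level} is $|\bj|=\sum_i\max(j_i,0)$. Let $\cH_\bj$ consist of the $2^{|\bj|}$ functions
\[
h=1_Q\prod_{i:\,j_i\ge0}r_{(i,j_i)},
\]
where $Q$ is a dyadic box with sides $2^{-\max(j_i,0)}$. We write $u(h)=|\bj|$ for the level of $h$. These functions and the constant $1$ form an orthogonal basis, $\int h^2=2^{-u(h)}$, and $\sum_{h\in\cH_\bj}h^2=1$ everywhere.

A shape, and each of its functions, is \emph{visible} if all $j_i<m$. It \emph{ends at} $\tau=(i,j_i)$, where $i$ is the last coordinate with $j_i\ge0$. In that case $h=r_\tau h^\circ$, where $h^\circ$ depends only on the visible digits before $\tau$. At most
\[
J:=2(m+1)^{d-2}
\]
visible shapes of a given level end at a given position (for $d\ge2$). Finally, put
\[
D_h(A):=\sum_{z\in A}h(z),\qquad \cE_\bj(A):=2^{-|\bj|}\sum_{h\in\cH_\bj}D_h(A)^2\le|A|^2 .
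\]

\smallskip
\noindent\textbf{From Haar Discrepancies to Integration Error.}
Let $\|f\|_{\mathsf H}^2=\sum_h4^{u(h)}\langle f,h\rangle^2$ and $f_s(z)=f(z+s\bmod1)$. The equivalence theorem of \cite{CJJ26} states that, for uniform $s$,
\begin{equation}\label{eq:equiv}
\E_s\|f_s\|_{\mathsf H}^2=\Theta(\so(f)^2).
\end{equation}
We combine it with Owen's scrambling \cite{Owe97}. The same symmetry is used in \cite{EJJ26}.

\begin{proposition}\label{prop:reduce}
Suppose that a procedure reads only the cells of i.i.d.\ uniform samples and outputs $n$ of them, forming a set $A$ with $\E\,\cE_\bj(A)\le K$ for every visible $\bj$, where $K\ge1$. After a random change of variables that costs $\widetilde O(1)$ per sample, its output satisfies \eqref{eq:goal} with constant $O(K)$.
\end{proposition}

\begin{proof}
The invisible digits of the output are independent fair signs. Hence $\E\,\cE_\bj(A)=n2^{-|\bj|}\le1$ for every invisible shape.

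Let $\pi$ flip each digit according to a fair coin indexed by the coordinate and by the preceding digits of that coordinate. Let $s$ be uniform. Run the procedure on the points $\pi^{-1}(z-s)$, which are i.i.d.\ uniform and independent of $(\pi,s)$. The selected original samples form the set $\pi(A)+s$, with $A$ independent of $(\pi,s)$.

Two distinct Haar functions differ in some coordinate. In that coordinate, swap the halves of the support of the finer factor (either one, if the levels are equal). This negates one function, fixes the other, and preserves the law of $\pi$. So for fixed $A$ the variables $D_h(\pi A)$ are orthogonal. Moreover, for $h\in\cH_\bj$, the function $h\circ\pi$ is, up to sign, a uniform element of $\cH_\bj$. Thus $\E D_h(\pi A)^2\le K$.

Now expand $n\,\err(\pi A,f_s)=\sum_h2^{u(h)}\langle f_s,h\rangle D_h(\pi A)$. The series converges in mean square because each $\pi(z)$ is uniform. Its second moment is at most $K\|f_s\|_{\mathsf H}^2$, and \eqref{eq:equiv} completes the proof.
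\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}

In this section $d\ge3$, and implicit constants do not depend on $\varepsilon$. We put $\delta=\varepsilon/(48d)$, so $\delta=\Omega(1/m)$.

\subsection{Algorithm}

\noindent\textbf{The Setup.}
Like \cite{CJJ26}, we rely on the following online balancing algorithm.

\begin{theorem}[Gaussian triplet walk {\cite[Theorem 1 and Algorithm 2]{AA26}}]\label{thm:triplet}
Fix vectors $v_1,v_2,\dots$ of Euclidean norm at most $1$. The walk keeps three vectors $G^1,G^2,G^3$, whose sum is initially zero and each of which is standard Gaussian at all times. On receiving $v_a$ it adds $\xi_iv_a$ to $G^i$, where $\xi\in\{0,\pm1\}^3$, and outputs $\chi_a=\xi_1+\xi_2+\xi_3\in\{\pm1\}$. Given the state, the law of $\xi$ is an explicit function of $\|v_a\|$ and the $\langle G^i,v_a\rangle$, and
$\Pr[\xi_i=\pm1]=\frac13\min\{1,\exp(\mp\langle G^i,v_a\rangle-\|v_a\|^2/2)\}$.
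\end{theorem}

By H\"older's inequality, and since $\min(1,e^{t})$ is $1$-Lipschitz,
\begin{equation}\label{eq:triplet}
\E\exp\Big\langle w,\sum_a\chi_av_a\Big\rangle\le e^{9\|w\|^2/2},\qquad
\big|\E[\chi_a\mid\text{state}]\big|\le\frac23\sum_{i=1}^3|\langle G^i,v_a\rangle|.
\end{equation}
We draw each Gaussian coordinate when it is first needed, so a step costs $\widetilde O(1)$ per nonzero entry of $v_a$.

We need signs with prescribed means, and get them by bitwise rounding \cite{LSV86}. The procedure $\Round$ owns independent triplet walks numbered $0,\dots,2m$. Its $a$th input is a pair $(y_a,v_a)$, where $y_a\in[-1,1]$ is a multiple of $n^{-2}$. It starts from $x=y_a$ and goes through $b=2m,\dots,0$. If $1+x$ is an odd multiple of $2^{-b}$, it feeds $v_a$ to walk $b$ and adds $2^{-b}$ times the resulting sign to $x$. The final value $x_a$ lies in $\{\pm1\}$.

\begin{proposition}\label{prop:round}
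Fix inputs with $\|v_a\|\le\delta$, and let $\bar x_a$ be the mean of $x_a$ given the state before step $a$. Then for all $w$ and $a$,
\[
\E\exp\Big\langle w,\sum_{a'}(x_{a'}-y_{a'})v_{a'}\Big\rangle\le e^{6\|w\|^2},\qquad \E\exp\big(|\bar x_a-y_a|/\delta\big)\le e^9 .
\]
\end{proposition}

\begin{proof}
The inputs of walk $b$ are fixed once we condition on the walks with larger numbers. The first claim follows from \eqref{eq:triplet} and $\frac92\sum_b4^{-b}\le6$. Also by \eqref{eq:triplet}, $|\bar x_a-y_a|/\delta$ is at most a weighted sum of absolute values of centered Gaussians of variance at most $1$, with total weight $2\sum_b2^{-b}\le4$. By convexity, the second expectation is at most $\E e^{4|g|}\le2e^8$, where $g$ is standard Gaussian.
\end{proof}

\smallskip
\noindent\textbf{The Sampler.}
A \emph{sampler} produces $n$ cells, one at a time. It is given \emph{targets} $\beta_h\in[-m,m]$, which vanish unless $2^{u(h)}\le m^2$. For visible $h$, let $\Delta_h$ be the sum of $h$ over the cells produced so far, minus $\beta_h$.

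Let $\Lambda\in[m^{3d},2m^{3d})$ be a power of two, and let $s_0=\lfloor\log_\Lambda n\rfloor$. Stage $s=1,\dots,s_0$ produces $n_s=n(\Lambda-1)\Lambda^{-s}$ cells, and a last stage produces the remaining $n\Lambda^{-s_0}<\Lambda$. Consecutive stage sizes have ratio $\Lambda$ or $\Lambda-1$. At the start of stage $s$, put $L_h=n_s2^{-u(h)}$ and
\[
V_h=\begin{cases}6J\log\Lambda&\text{if }1\le L_h<\Lambda^6,\\ Jm&\text{if }L_h\ge\Lambda^6.\end{cases}
\]
Call $h$ \emph{corrected} in this stage if $L_h\ge\Lambda^5$. For each visible $\tau$, start a fresh copy $\Round_\tau$, and let $y_\tau$ be the function
\begin{equation}\label{eq:bias}
-\sum_{h\text{ corrected, ending at }\tau}\frac{\Delta_h}{L_h}\,h^\circ ,
\end{equation}
clipped to $[-\Lambda^{-4},\Lambda^{-4}]$ and rounded toward zero to a multiple of $n^{-2}$. It stays fixed during the stage.

The $a$th cell $z_a$ of the stage is built position by position. Its digit $r_\tau(z_a)$ is the output of $\Round_\tau$ on the input $(y_\tau(z_a),v_a)$, where
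\[
v_a=\frac\delta2\Big(e_a,\ \big(h^\circ(z_a)/\sqrt{V_h}\big)_{h\text{ ending at }\tau,\ L_h\ge1}\Big)
\]
and $e_a$ is the $a$th unit vector of $\mathbb R^{n_s}$. This input depends only on earlier digits of $z_a$. The two cases in $V_h$ cover at most $6\log\Lambda$ and $m$ levels, so $\|v_a\|^2\le3\delta^2/4$.

Within a stage, nothing that $\Round_\tau$ does affects an earlier position. Hence all inputs of $\Round_\tau$ are fixed once we condition on the earlier stages and on the entire runs of $\Round_{\tau'}$ for $\tau'<\tau$. \emph{We always apply Proposition~\ref{prop:round} under this conditioning.}

Given the state of the sampler, its next cell has a density $p$ with respect to the uniform distribution. For a given $z$, we can compute $p(z)$ in time $\widetilde O(1)$, and in the same time we can perform a step conditioned on producing the cell of $z$. Indeed, $z$ determines the input of each $\Round_\tau$, which has $\widetilde O(1)$ nonzero entries. The successive values of $x$ inside $\Round_\tau$ form a Markov chain of length $O(m)$ with at most two possible values at each time, so dynamic programming applies. A finished sampler has $p=0$.

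\subsubsection{Algorithm Description}

Let $\zeta\in(m^{-2}/2,m^{-2}]$ be a power of two, let $B=e\,n^{\varepsilon/2}$, and let $k$ be the least power of two with $k\ge m^6B^2$. Put $T=(1-\zeta/2)k$.
\begin{enumerate}
\item Split the sample $X$ into halves $X_1,X_2$ by index. Samplers that work on one half get the targets $\beta_h=\frac2nD_h(\text{other half})$ for $2^{u(h)}\le m^2$.
\item Cut each half into batches of $kn$ samples, and start $(1-\zeta)k$ new samplers for each batch. For each sample $z$ of the batch in turn, compute the current densities $p_i(z)$ and their sum $P(z)$. With probability $p_i(z)/\max(T,P(z))$, give $z$ to sampler $i$, which performs a step conditioned on producing the cell of $z$. With the remaining probability, put $z$ in a common leftover set $Y$.
\item If some target is outside $[-m,m]$ or some sampler is unfinished, \emph{fail} and return an arbitrary partition. Otherwise the samplers hold $(1-\zeta)n$ sets of size $n$, and $|Y|=\zeta n^2$.
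\item Split $Y$ into $\zeta n$ sets by repeated halving, as in \cite{BJ25}. To halve a set, pair its points, and separate each pair $z,z'$ according to the sign that a triplet walk gives to the vector $(h(z)-h(z'))_{h\text{ visible}}/(2(m+1)^{d/2})$.
\item Return the $n$ sets in uniformly random order.
\end{enumerate}
The running time is $\widetilde O(n^2k)=\widetilde O(n^{2+\varepsilon})$. The targets make all sets share the Monte Carlo error of $X$, which would otherwise be concentrated in $Y$.

\subsection{Analysis}

Put $K_0=\varepsilon^{-2}m^{d-2}\log m$. The proof rests on two lemmas, proved in Sections~\ref{sec:accuracy} and~\ref{sec:simulation}. A sampler is \emph{free} if it runs on its own randomness, without being fed samples.

\begin{lemma}[Accuracy]\label{lem:accuracy}
At the end of a free run, $2^{-|\bj|}\sum_{h\in\cH_\bj}\E\Delta_h^2=O(K_0)$ for every visible $\bj$, and $|\E\Delta_h|=O(m^{-2})$ for every visible $h$.
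\end{lemma}

\begin{lemma}[Simulation]\label{lem:simulation}
Condition on one half of $X$, and assume that the resulting targets lie in $[-m,m]$. The samplers working on the other half can be coupled with independent free samplers so that, with probability $1-O(n^{-10})$, they all finish and produce the same cells as the free ones.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}(a)}

By Hoeffding's inequality, all targets lie in $[-m,m]$ with overwhelming probability. So the algorithm fails with probability $O(n^{-10})$. All squared quantities below are $O(n^4)$, so failure of the algorithm or of the coupling contributes $o(1)$ to their expectations. Fix a visible shape $\bj$.

A set $A$ produced by a sampler has $D_h(A)=\beta_h+\Delta_h$ and $\E\beta_h^2\le2$. Hence $\E\,\cE_\bj(A)=O(K_0)$ by Lemma~\ref{lem:accuracy}.

Next, let $S_h$ be the sum of the final values of $\Delta_h$ over all samplers. Applying both lemmas to each half gives
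\[
2^{-|\bj|}\sum_{h\in\cH_\bj}\E S_h^2=O(nK_0+n^2m^{-4})=O(n^2m^{-4}).
\]
If $2^{u(h)}\le m^2$, the targets of all samplers add up to $(1-\zeta)D_h(X)$, so $D_h(Y)=\zeta D_h(X)-S_h$. Otherwise $D_h(Y)=D_h(X)-S_h$. Since $\E D_h(X)^2=n^22^{-u(h)}$, both cases give $\E\,\cE_\bj(Y)=O(n^2/m^2)$.

By \eqref{eq:triplet}, a halving step replaces $D_h$ by $D_h/2$ plus an error of root mean square $O(m^{d/2})$. Summing a geometric series, a set $A$ from Step 4 satisfies
\[
\E\,\cE_\bj(A)=O\big(\E\,\cE_\bj(Y)/(\zeta n)^2+m^d\big)=O(m^d).
\]
Each returned set comes from Step 4 with probability $\zeta$. It therefore has $\E\,\cE_\bj(A)=O(K_0+\zeta m^d)=O(K_0)$. The algorithm reads only cells, so Proposition~\ref{prop:reduce} finishes the proof.\qed

\subsubsection{Bounding the Error of a Sampler}\label{sec:accuracy}

Fix a stage $s$ and a position $\tau$. Applying Proposition~\ref{prop:round} to the coordinates $e_a$, we get
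\begin{equation}\label{eq:signs}
\E\exp\sum_ac_a\big(r_\tau(z_a)-y_\tau(z_a)\big)\le\exp\Big(24\delta^{-2}\sum_ac_a^2\Big)
\end{equation}
for any coefficients $c_a$ that are fixed by the conditioning. We first deduce that the cells of a stage are roughly equidistributed.

\begin{proposition}\label{prop:equi}
Let $g$ be a function of the cell with $|g|\le1$, determined before stage $s$. With overwhelming probability,
\[
\Big|\sum_ag(z_a)-n_s\int g\Big|\le m^2\Lambda^3+O(m^3)\,\Lambda^{-3}n_s\int|g| .
\]
\end{proposition}

\begin{proof}
Put $\lambda=\Lambda^{-3}$. Let $\Pi_{\le\tau}$ and $\Pi_{<\tau}$ denote conditional expectation under the uniform measure, given the digits up to $\tau$ and before $\tau$ respectively. For $0\le\alpha\le1$ write
\[
\phi=\lambda\,\Pi_{\le\tau}(g+\alpha|g|)=\phi_0+r_\tau\phi_1,
\]
where $\phi_0=\lambda\Pi_{<\tau}(g+\alpha|g|)$ and $\phi_1$ depend on earlier digits. Then $|\phi_1|\le2\lambda\Pi_{<\tau}|g|\le2\lambda$. By \eqref{eq:signs} and $|y_\tau|\le\Lambda^{-4}$,
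\[
\E\exp\sum_a\phi(z_a)\le\E\exp\sum_a\big(\phi_0+\Lambda^{-4}|\phi_1|+24\delta^{-2}\phi_1^2\big)(z_a)\le\E\exp\sum_a\lambda\,\Pi_{<\tau}(g+\alpha'|g|)(z_a),
\]
with $\alpha'=\alpha+O(m^2\lambda)$. Start with $\alpha=0$ at the last position and go back through all $dm$ positions. Throughout, $\alpha=O(m^3\lambda)\le1$. We obtain
\[
\E\exp\Big(\lambda\sum_ag(z_a)\Big)\le\exp\Big(\lambda n_s\int g+O(m^3)\lambda^2n_s\int|g|\Big).
\]
Markov's inequality for $g$ and $-g$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
For $h$ ending at $\tau$, one stage changes $\Delta_h$ to
\begin{equation}\label{eq:recursion}
\Delta_h^{\rm new}=1[h\text{ not corrected}]\,\Delta_h+W_h+R_h,
\end{equation}
where
\[
W_h=\sum_a\big(r_\tau(z_a)-y_\tau(z_a)\big)h^\circ(z_a),\qquad R_h=1[h\text{ corrected}]\,\Delta_h+\sum_ay_\tau(z_a)h^\circ(z_a).
\]

By \eqref{eq:signs}, $W_h$ has mean zero given the earlier stages, and $\sum_{h\in\cH_\bj}\E W_h^2\le48n_s/\delta^2$. If $L_h\ge1$, Proposition~\ref{prop:round} also gives $\E e^{tW_h}\le\exp(24t^2V_h/\delta^2)$ for all $t$. In that case $\E W_h^2\le48V_h/\delta^2$. Moreover $V_h/\delta^2=O(m^{d+1})$ and $d\ge3$, so $|W_h|\le m^d$ with overwhelming probability.

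Suppose that \eqref{eq:bias} is not clipped in this stage. By orthogonality, $n_s\int y_\tau h^\circ$ equals $-1[h\text{ corrected}]\Delta_h$, up to a rounding error of at most $1/n$. Apply Proposition~\ref{prop:equi} to $g=\Lambda^4y_\tau h^\circ$, for which $n_s\int|g|\le L_h$. With overwhelming probability,
\begin{equation}\label{eq:R}
|R_h|\le m^2\Lambda^{-1}+O(m^3)\Lambda^{-7}L_h+1/n\le m^{-3}(1+L_h\Lambda^{-6}).
\end{equation}

We check by induction that, with overwhelming probability, clipping never occurs. Union bounds over the fewer than $n^d$ visible functions and the at most $m$ stages are harmless. Let $h$ be corrected in the next stage, where its parameter is $L_h'\ge\max(\Lambda^5,L_h/\Lambda)$. Then $h$ is also corrected in the present stage, so \eqref{eq:recursion} and \eqref{eq:R} give
\[
|\Delta_h^{\rm new}|/L_h'\le(m^d+2)\Lambda^{-5}.
\]
The same bound holds before stage 1, as $|\beta_h|\le m$. At any point, at most $(m+1)^{d-1}$ terms of \eqref{eq:bias} are nonzero. The sum is therefore below $\Lambda^{-4}$ in absolute value, as required.

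Now fix $\bj$. Let $s^*$ be the last stage in which its functions are corrected. If there is none, put $s^*=1$; in that case their targets are zero. By \eqref{eq:recursion}, the final $\Delta_h$ is the sum of $W_h+R_h$ over the stages $s\ge s^*$, and $L_h<\Lambda^6$ in all these stages.

By \eqref{eq:R}, the terms $R_h$ add up to at most $2m^{-2}$ in absolute value with overwhelming probability, and always to $O(mn)$. This proves the bound on $\E\Delta_h$. The terms $W_h$ are martingale differences. There are $O(1)$ stages with $1\le L_h<\Lambda^6$, each with $\E W_h^2=O(J\log\Lambda/\delta^2)=O(K_0)$. The later stages have $n_s<2^{|\bj|}$, so together they contribute $O(2^{|\bj|}/\delta^2)$ to $\sum_{h\in\cH_\bj}\E\Delta_h^2$.
\end{proof}

\subsubsection{Simulating the Samplers with Uniform Samples}\label{sec:simulation}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Consider a fixed step of a free sampler, with random density $p$ and output $z_a$. We claim that
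\begin{equation}\label{eq:tilt}
\E\,p(z)\le1+\zeta/4\quad\text{for every }z,\qquad\qquad \E\int p\,1[p>B]\le n^{-20}.
\end{equation}
By \eqref{eq:signs}, each digit has conditional mean $y_\tau(z_a)$ given the earlier stages and positions. So the unconditional density $\E p$ of $z_a$ is at most $(1+\Lambda^{-4})^{dm}$, which gives the first bound.

The second quantity is $\Pr[p(z_a)>B]$. Let $\bar x_\tau$ be the mean of digit $\tau$ given the state and the earlier digits of $z_a$. Then $p(z_a)=\prod_\tau(1+r_\tau(z_a)\bar x_\tau)$, so $\ln p(z_a)\le1+Z$ with $Z=\sum_\tau|\bar x_\tau-y_\tau(z_a)|$. Applying Proposition~\ref{prop:round} position by position gives $\E e^{Z/\delta}\le e^{9dm}$. Hence $Z\le16d\delta m=\varepsilon m/3$ except with probability $e^{-7dm}\le n^{-20}$. Since $e^{\varepsilon m/3}\le n^{\varepsilon/2}$, this proves \eqref{eq:tilt}.

We compare a batch with an ideal experiment that also has $kn$ rounds. In each round, independently, at most one sampler is called, each with probability $1/T$. If it is unfinished, it takes a free step. In the ideal experiment, the event that sampler $i$ produces $z$ has density $p_i(z)/T$. In the algorithm, it has density $p_i(z)/\max(T,P(z))$. Given this event, the state is updated in the same way. From a common state, the two transitions therefore have total variation distance $\int(P/T-1)_+$, and
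\[
(P/T-1)_+\le\frac1T\sum_ip_i1[p_i>B]+B\cdot1\Big[\sum_ip_i1[p_i\le B]>T\Big].
\]

In the ideal experiment, the densities $p_i$ in a given round are independent once we condition on the sequence of calls. By \eqref{eq:tilt}, the first term has expected integral at most $n^{-20}$. For fixed $z$, the sum in the second term has mean at most $(1-3\zeta/4)k$. By Hoeffding's inequality it exceeds $T$ with probability at most $\exp(-\zeta^2k/(8B^2))=e^{-\Omega(m^2)}$.

Couple the two processes until their first disagreement. Summing over at most $n^2$ rounds in all batches, they disagree with probability $O(n^{-18})$. Finally, each ideal sampler is called $n/(1-\zeta/2)$ times in expectation. By the Chernoff bound it finishes except with probability $e^{-\Omega(\zeta^2n)}$.
\end{proof}

\section{The Optimal Factor for Selection}\label{sec:opt}

We now prove Theorem~\ref{thm:opt}. In this section implicit constants may depend on $\varepsilon$.

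\subsection{The Upper Bound}

We again choose digits position by position, but now for all $n$ points at once. The next lemma is a version of sub-isotropic rounding \cite{BG17,Ban19}, with constraints released as in \cite{BF81}.

\begin{lemma}\label{lem:signing}
Fix $0<\eta<1$, a visible position $\tau$, and the earlier digits of $z_1,\dots,z_n$. Write $\ell_h(x)=\sum_ah^\circ(z_a)x_a$. There is a random $x\in\{\pm1\}^n$ such that
\begin{enumerate}
\item[(i)] $\sum_{h\in\cH_\bj}\E\,\ell_h(x)^2=O_\eta(J2^{|\bj|})$ for every visible $\bj$ ending at $\tau$;
\item[(ii)] $\Pr[x_a=\sigma_a\text{ for all }a\in S]\le2^{-(1-\eta)|S|}$ for all $S\subseteq[n]$ and $\sigma\in\{\pm1\}^S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the finite family of functions on $[-1,1]^n$
\[
F_h(x)=(1-\eta)\ell_h(x)^2+\sum_ah^\circ(z_a)^2(1-x_a^2),\qquad F_{S,\sigma}(x)=\prod_{a\in S}(1+\sigma_ax_a)^{1-\eta}.
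\]
We claim the following. Given $x^0\in[-1,1]^n$ and $R$ linear forms, there is a random $x\in[-1,1]^n$ at which the forms have the same values as at $x^0$, which has at most $R/\eta$ coordinates in $(-1,1)$, and which satisfies $\E F(x)\le F(x^0)$ for every $F$ in the family.

Let $P$ be the polytope of points of the cube at which the forms have these values. By the minimax theorem, it suffices to show that each convex combination $F$ of the family has a minimizer on $P$ with at most $R/\eta$ fractional coordinates. By compactness, it suffices to show this for a minimizer $x$ of $F-t\|\cdot\|^2$, for every $t>0$.

Suppose that $x$ has $r>R/\eta$ fractional coordinates. The directions in these coordinates that preserve the forms make up a space $E\subseteq\mathbb R^r$ with $\dim E>(1-\eta)r$. There is a matrix $U\succeq0$ with trace $1$ and range in $E$ such that $(1-\eta)U\preceq\diag U$. Otherwise, separation from the semidefinite cone gives $Z\succeq0$ with $(1-\eta)Z-\diag Z$ positive definite on $E$. After a small perturbation, $Z$ has positive diagonal. Then $(\diag Z)^{-1/2}Z(\diag Z)^{-1/2}$ has trace $r$ and at least $\dim E$ eigenvalues above $1/(1-\eta)$, which is impossible.

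In the fractional coordinates, the Hessian of each function in the family is a nonnegative multiple of $(1-\eta)ww^\top-\diag(ww^\top)$. Here $w_a=h^\circ(z_a)$ for $F_h$, and $w_a=1[a\in S]\sigma_a/(1+\sigma_ax_a)$ for $F_{S,\sigma}$. So the Hessian of $F-t\|\cdot\|^2$ has inner product at most $-2t$ with $U$. This contradicts minimality along $E$, and proves the claim.

Start from $x=0$ and apply the claim for $u=dm,\dots,0,-1$ in turn, using the forms $\ell_h$ of level at most $u$. There are at most $J2^{u+1}$ of them, and none in the last step, so we end at a sign vector. After the step $u=|\bj|$, the forms of shape $\bj$ still vanish, so $\sum_{h\in\cH_\bj}F_h=\sum_a(1-x_a^2)\le J2^{u+1}/\eta$. Later steps do not increase the expectation of this sum, which gives (i). Part (ii) follows from $\E F_{S,\sigma}(x)\le F_{S,\sigma}(0)=1$.
\end{proof}

To find such a configuration inside the sample we use the spread lemma \cite{ALWZ21,FKNP21}, in the form of \cite[Theorem 1.2]{MNSZ22}. \emph{Suppose that a random $n$-element subset of a finite set $\Omega$ contains each fixed $S$ with probability at most $q^{|S|}$. Keep each element of $\Omega$ independently with probability $p\ge Cq\log n$, where $C$ is an absolute constant. Then with probability at least $0.9$, the kept elements contain a set in the support.}

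\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:opt}]
Apply Lemma~\ref{lem:signing} with $\eta=\varepsilon/(2d)$ at all visible positions in order. We get cells $z_1,\dots,z_n$ with $\E\,\cE_\bj\le K_1=O(m^{d-2})$ for all visible $\bj$. By (ii), the subset $\{(a,z_a)\}$ of $\Omega=[n]\times\{\text{cells}\}$ satisfies the spread hypothesis with $q=n^{\varepsilon/2-d}$.

Fix a probability vector $(w_\bj)$ on the visible shapes, and condition on $\sum w_\bj\cE_\bj\le2K_1$. This event has probability at least $1/2$, so the hypothesis still holds with $2q$. Put $p=2Cqm$, and give each sample a uniform label in $[n]$. A Poisson number of labeled samples, with mean $2p|\Omega|=O(mn^{1+\varepsilon/2})$, hits the elements of $\Omega$ independently, each with probability at least $p$.

Except with probability $O(n^{-3})$, $m$ such trials use at most $N$ samples and one of them succeeds. So some rule that reads only cells has $\sum w_\bj\E\,\cE_\bj(A)\le2K_1+1$. There are finitely many deterministic rules of this kind. By the minimax theorem, one mixture of them has $\E\,\cE_\bj(A)\le2K_1+1$ for all visible $\bj$. Now apply Proposition~\ref{prop:reduce}.
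\end{proof}

\subsection{The Lower Bound}

We combine test functions in the style of Roth \cite{Rot54} with the pinning argument of \cite{Mon08,RT12}. Choose small constants $\rho$, then $\gamma$, then $\theta$, and let $n\to\infty$. Constants in $O(\cdot)$ do not depend on them, while $C_\gamma$ denotes constants that may depend on $\gamma$. Suppose for contradiction that a rule satisfies \eqref{eq:goal} with $K=\theta^4m^{d-2}$.

Translate $A$ by an independent uniform vector modulo $1$, which preserves \eqref{eq:goal}. List its points in random order as $z_1,\dots,z_n$. This sequence is exchangeable, and each $z_a$ is uniform. Its joint density is at most $\binom Nn$, because given the sample, each ordered tuple of indices is chosen with probability at most $1/n!$.

\smallskip
\noindent\textbf{Test Functions.}
Choose the integer $u$ with $L:=n2^{-u}\in[\theta^2m^{d-2},2\theta^2m^{d-2})$, so $m-u=O(\log m)$. Let $\cJ=\{\bj\in\mathbb Z_{\ge0}^d:|\bj|=u\}$ and $M=|\cJ|=\Theta(m^{d-1})$. For $\bb\in\mathbb Z_{\ge0}^d$, let $Q_\bb(z)$ be the dyadic box with sides $2^{-b_i}$ that contains $z$.

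Fix a Lipschitz function $\psi$ supported in $[0,1]$ and odd about $1/2$, with $0\le\psi\le1$ on $[0,1/2]$, and with $|\psi|=1$ on $[0,1]$ outside a set of measure $\gamma$. Let $\psi_Q$ be the tensor product of its copies rescaled to the sides of $Q$. Every periodic Lipschitz function $g$ of one variable satisfies
\[
\sum_k\max(1,|k|)|\widehat g_k|^2\le\|g\|_2^2+\|g\|_2\|g'\|_2 .
\]
Hence $\so(\psi_Q)^2\le C_\gamma$. Applying \eqref{eq:goal} to a product of trapezoids that majorizes $1_Q$ gives, in the same way,
\begin{equation}\label{eq:count}
\E|A\cap Q|^2=O\big(n^2\operatorname{vol}(Q)^2+K\big)\qquad\text{for every dyadic box }Q.
\end{equation}
Let $v(z)=(\psi_Q(z))_Q$, indexed by the $M2^u$ boxes with shape in $\cJ$. Then $\|v(z)\|^2\le M$. By \eqref{eq:goal}, the sum $S=\sum_av(z_a)$ has $\E\|S\|^2\le C_\gamma KM2^u\le C_\gamma\theta^2nM$.

\smallskip
\noindent\textbf{Pinning.}
Let $\cF_a$ be generated by $z_1,\dots,z_a$. Given $\cF_a$, let $\mu_a$ be the law of $z_{a+1}$, and let $\nu_a$ be the law of $(z_{a+1},z_{a+2})$. Put $I_a=\E\,\KL(\mu_a\|\text{uniform})$, in bits. The chain rule and exchangeability give
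\[
\sum_{a<n}I_a\le n\log(eN/n),\qquad I_{a+1}-I_a=\E\,\KL(\nu_a\|\mu_a^{\otimes2})\ge0 .
\]
For $a_0=\lceil\varepsilon n/(4d)\rceil$, it follows that $I_{a_0}\le\frac n{n-a_0}\log(eN/n)\le(d-1-\varepsilon/2)m$. The increments $Z_a=\E[S|\cF_{a+1}]-\E[S|\cF_a]$ satisfy $\sum_a\E\|Z_a\|^2\le\E\|S\|^2$. By averaging, some $a<a_0$ has
\begin{equation}\label{eq:pin}
I_a\le(d-1-\varepsilon/2)m,\qquad\E\,\KL(\nu_a\|\mu_a^{\otimes2})=O(m/n),\qquad\E\|Z_a\|^2\le C_\gamma\theta^2M .
\end{equation}
Fix this $a$, and write $\mu=\mu_a$, $\nu=\nu_a$ and $z=z_{a+1}$.

\smallskip
\noindent\textbf{The Law $\mu$ Is Clustered.}
With $\vee$ denoting the coordinatewise maximum, define
\[
\Gamma_\bj(x)=n\sum_{\bj'\in\cJ}\mu\big(Q_{\bj\vee\bj'}(x)\big),\qquad w_\bj(x)=1\big[\Gamma_\bj(x)\le\theta m^{d-2}\big].
\]

\begin{lemma}\label{lem:cluster}
For an independent uniform $\bj\in\cJ$, we have $\E\,w_\bj(z)=O(\gamma)$.
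\end{lemma}

\begin{proof}
Obtain $\tilde v(x)$ from $v(x)$ by multiplying the entries of shape $\bj$ by $w_\bj(x)$. Put $\kappa(x,x')=\langle\tilde v(x),v(x')\rangle$. Since $Q_\bj(x)\cap Q_{\bj'}(x)=Q_{\bj\vee\bj'}(x)$, expanding the square gives
\[
\int\kappa^2\,d\mu^{\otimes2}\le\theta m^{d-2}M/n .
\]
A shape $\bj$ contributes negatively to $\kappa(x,x')$ only if some $j_i$ equals the length of the common binary prefix of $x_i$ and $x_i'$. Thus $\kappa\ge-d(m+1)^{d-2}$. For $\lambda=m^{2-d}/\gamma$, this implies $e^{-\lambda\kappa}\le1-\lambda\kappa+C_\gamma\lambda^2\kappa^2$. The variational formula for relative entropy then yields
\[
\int\kappa\,d(\mu^{\otimes2}-\nu)\le\frac{\KL(\nu\|\mu^{\otimes2})}\lambda+C_\gamma\lambda\int\kappa^2d\mu^{\otimes2}.
\]
On the other hand, $\E[\langle Z_a,\tilde v(z)\rangle|\cF_a]$ is the trace of the conditional covariance of $S$ and $\tilde v(z)$. Expanding it by exchangeability gives
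\[
\int\kappa(x,x)\,d\mu=\E[\langle Z_a,\tilde v(z)\rangle|\cF_a]+\int\kappa\,d\mu^{\otimes2}+(n-a-1)\int\kappa\,d(\mu^{\otimes2}-\nu).
\]
Take expectations. By \eqref{eq:pin}, Cauchy--Schwarz and the bounds above, the three terms on the right are at most $C_\gamma\theta M$, $o(1)$ and $O(\gamma M)+C_\gamma\theta M$. Since $z$ is uniform, the left side is at least $\sum_\bj(\E w_\bj(z)-d\gamma)$. The lemma follows once $\theta$ is small enough.
\end{proof}

Call a box \emph{heavy} if its $\mu$-measure is at least $1/(nm^2)$. Put $\ell=\lceil\log^2m\rceil$.

\begin{lemma}\label{lem:heavy}
For an independent uniform $\bj\in\cJ$, the box $Q_{\bj+\ell\one}(z)$ is heavy with probability $1-O(\gamma)$.
\end{lemma}

\begin{proof}
We have $\mu(Q)\le\frac2n\E[|A\cap Q|\mid\cF_a]$. By Jensen's inequality and \eqref{eq:count},
\[
\E\,n\mu(Q_\bb(z))=n\sum_{Q\text{ of shape }\bb}\E\mu(Q)^2=O\big(n2^{-|\bb|}+K2^{|\bb|}/n\big).
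\]
The left side decreases in $\bb$. If $n2^{-|\bb|}<\sqrt K$, we may therefore coarsen $\bb$ until the two terms are comparable. For all $\bb$, this gives
\begin{equation}\label{eq:collision}
\E\,n\mu(Q_\bb(z))=O\big(n2^{-|\bb|}+\sqrt K\big).
\end{equation}

Call $\bj'\in\cJ$ \emph{near} $\bj$ if $j_i'<j_i+\ell^2$ for all $i$. There are $O(\ell^{2d})$ near shapes, and $|\bj\vee\bj'|=u+\|\bj-\bj'\|_1/2$. By \eqref{eq:collision}, their expected contribution to $\Gamma_\bj(z)$ is $O(L+\ell^{2d}\sqrt K)=O(\theta^2m^{d-2})$, where we use $d\ge3$. By Markov's inequality and Lemma~\ref{lem:cluster}, with probability $1-O(\gamma)$ the other shapes contribute at least $\theta m^{d-2}/2$. One of them then contributes at least $m^{-2}$. So $Q_{\bj+\ell^2e_i}(z)$ is heavy for some $i$.

Fix $\mu$, $z$ and $i$. Let $T$ be the set of $\bj\in\cJ$ for which $Q_{\bj+\ell^2e_i}(z)$ is heavy but $Q_{\bj+\ell\one}(z)$ is not. It remains to show that $|T|=o(M)$. Put $\omega=\ell(\one-de_i)$. For $1\le t\le\ell/d$ we have $\bj+t\omega+\ell^2e_i\ge\bj+\ell\one$, so $\bj$ and $\bj+t\omega$ cannot both lie in $T$. Hence the translates $T+t\omega$, for integers $0\le t\le\ell/d$, are disjoint. They consist of integer vectors with sum $u$ and entries at least $-\ell^2$, of which there are $O(M)$. So $|T|=O(M/\ell)$.
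\end{proof}

\smallskip
\noindent\textbf{From Clustering to Low Entropy.}
Let $H(\bb)$ be the entropy of $Q_\bb(z)$ given $\cF_a$. For $\bj\in\cJ$, \eqref{eq:collision} and Jensen's inequality give $H(\bj)\ge u-O(1)$. Let $q_\bj$ be the probability that $Q_{\bj+\ell\one}(z)$ is not heavy. Each shape has at most $nm^2$ heavy boxes, so
\[
H(\bj+\ell\one)\le1+(1-q_\bj)\log(nm^2)+q_\bj(u+d\ell)\le u+O(\log m)+q_\bj d\ell .
\]
By Lemma~\ref{lem:heavy},
\begin{equation}\label{eq:increments}
\sum_{\bj\in\cJ}\big(H(\bj+\ell\one)-H(\bj)\big)=O(\gamma\ell M).
\end{equation}

Put $b=\lfloor\rho m\rfloor$. Reveal the first $m$ digits of coordinate $1$ of $z$ and the first $b$ digits of each other coordinate. This costs at most $m+db$ bits. Fix $i\ge2$. For $0\le t\le u-db$, let $H_t$ be the entropy of digits $t+1,\dots,t+\ell$ of coordinate $i$, given $\cF_a$, the revealed digits, and the first $t$ digits of coordinate $i$.

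There are $(b+1)^{d-2}$ shapes $\bj\in\cJ$ with $j_i=t$ and $j_{i'}\le b$ for all $i'\ne1,i$. For each of them the conditioning determines $Q_\bj(z)$, so $H_t\le H(\bj+\ell\one)-H(\bj)$. By \eqref{eq:increments}, $\sum_tH_t=O(\gamma\rho^{2-d}\ell m)$. Some residue class of $t$ modulo $\ell$ therefore has total $O(\gamma\rho^{2-d}m)$. Its blocks cover all but $O(\rho m)$ of the first $m$ digits of coordinate $i$. Doing this for each $i\ge2$, the chain rule gives
\[
H(m\one)\le\big(1+O(\rho)+O(\gamma\rho^{2-d})\big)m .
\]
But \eqref{eq:pin} and data processing give $H(m\one)\ge dm-I_a\ge(1+\varepsilon/2)m$. This is a contradiction when $\rho$, and then $\gamma$, are small enough. Theorem~\ref{thm:opt} follows.\qed

\appendix
\section{Dimensions One and Two}\label{sec:plane}

We prove Theorem~\ref{thm:main}(b). By Proposition~\ref{prop:reduce}, it suffices to read only cells and to ensure that a uniformly random part $A$ has $\E\,\cE_\bj(A)=O(1)$ for all visible $\bj$. The parts are then returned in random order.

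\smallskip
\noindent\textbf{The First Coordinate.}
The \emph{column} of a sample consists of the first $m$ digits of its first coordinate. Sort the sample $X$ by column and deal it cyclically to the $n$ parts. From every dyadic interval of columns, each part receives a $1/n$ share of the samples, up to an error of $1$. So every visible $h$ that depends only on the first coordinate has $|D_h(A)-D_h(X)/n|\le2$. Since $\E D_h(X)^2\le n^2$, this settles these shapes, and hence the case $d=1$.

\smallskip
\noindent\textbf{The Second Coordinate.}
For $d=2$, replace each dealt sample by a \emph{token} that records only its part and its column. We refine the tokens in rounds $t=0,\dots,m-1$. Before round $t$, each token lies in a dyadic box $Q$ of size $2^{-m}\times2^{-t}$, and the number of tokens in $Q$ equals the number $N_Q$ of samples in $Q$.

Give each token in $Q$ the value $y_Q$, the average of $r_{(2,t)}$ over the samples in $Q$. Round these values to signs so that two conditions hold.
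\begin{itemize}
\item The sum over each $Q$ is unchanged.
\item For each part and each dyadic box of height $2^{-t}$ and width at least $2^{-m}$, the sum over the tokens of that part in that box changes by at most $2$.
\end{itemize}
This is an instance of flow rounding. The groups in the second condition form a laminar family. Each token carries flow $(1+y_Q)/2$ from a source through its box $Q$, and then through the groups containing it, in increasing order, to a sink. The flow into each $Q$ is an integer. We round the flow on every arc to its floor or ceiling while keeping conservation, which takes time $\widetilde O(n^2)$ \cite{KP15}. Each token then moves to the half of $Q$ indicated by its sign, and the invariant is preserved. After the last round, we match tokens with samples inside each cell, in order of their indices.

Let $\bj=(j_1,t)$ be visible, and let $c_Q$ be the number of tokens of $A$ in $Q$ before round $t$. For $h\in\cH_\bj$ we have $|D_h(A)-\sum_Qc_Qh^\circ(Q)y_Q|\le4$. Given the digits read before round $t$ and the choice of the part, the $y_Q$ are independent and centered, with variances $1/N_Q$. Therefore
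\[
\sum_{h\in\cH_\bj}\E\Big(\sum_Qc_Qh^\circ(Q)y_Q\Big)^2=\E\sum_{Q:\,N_Q>0}\frac{c_Q^2}{N_Q}.
\]
Let $N_Q'$ be the number of samples in the column of $Q$, so $\E N_Q'=n$. Then $c_Q\le1+N_Q'/n$, and the average of $c_Q$ over the parts is $N_Q/n$. Each of the $n2^t$ boxes thus contributes at most $2/n$. The total is at most $2\cdot2^t\le2\cdot2^{|\bj|}$, so $\E\,\cE_\bj(A)=O(1)$.\qed

\end{document}
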